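\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{dfn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\takeaway}[2]{\par\medskip\noindent\fbox{\parbox{0.97\linewidth}{\textbf{#1} #2}}\medskip}

\title{Can Uniform Discrete Diffusion Generate Without Time?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uniform discrete diffusion models (UDMs) reach competitive perplexity without a time input, although their optimal predictor depends on time. Existing explanations require data that make time irrelevant or easy to infer. We prove that generation requires neither. For every distribution on sequences of length $L$, a time-agnostic denoiser that minimizes a suitably weighted cross-entropy gives a sampler with no time variable. This sampler reaches any prescribed total variation accuracy with fewer than $L+1$ network calls on average. It stops at random, but a fixed final time suffices whenever random substitutions rarely produce plausible text. We also give a parallel time-free sampler whose error per token after $R$ calls is $\widetilde O(1/R)$ in KL divergence, again for every distribution. In contrast, removing time from the network while keeping it in the usual plug-in sampler is inconsistent. For every weighting of either standard loss, there are binary data on which the perfectly trained model has total variation error arbitrarily close to one, even if time is restored at high noise.
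\end{abstract}

\section{Introduction}

A masked diffusion model can be run without a clock. Its optimal predictor ignores time, and it samples any distribution exactly by revealing $L$ tokens one at a time \citep{zheng,ou}. In a uniform diffusion model (UDM), noise tokens look like ordinary tokens, and the optimal predictor uses time to decide which ones to believe.

\citet{hong} recently found that language UDMs nevertheless do well when the network receives no time input. They prove that the optimal predictor for a well-separated finite training set hardly changes with time, except near pure noise. As they note, this does not cover sequences outside the training set. It also concerns the predictor, and leaves open which distribution the model generates. For Gaussian noise, the usual explanation is instead that the input reveals its own noise level, which again requires assumptions on the data \citep{sun,kadkhodaie}. This paper addresses the general question:
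\begin{quote}
\emph{Can a network that never sees time generate the data distribution, even when the optimal prediction depends on time and the input does not reveal it?}
\end{quote}

\noindent\textbf{First, we show that it can, for every data distribution.}
Train an ordinary denoiser without time, weighting noise level $t$ by $t^{\lambda-1}$. We prove that its sampler and the corruption process have exactly the same time-averaged law (Theorem~\ref{thm:main}). For small $\lambda$, this law is close to the data distribution. It is sampled with fewer than $L+1$ network calls on average, however small $\lambda$ is. Learning errors enter only through the excess training loss.

\smallskip
\noindent\textbf{Second, we give a population-level condition under which a fixed final time suffices.}
The additional error is at most twice the overlap between clean and corrupted sequences (Theorem~\ref{thm:fixed}). If each prefix has at most $B$ continuations in a vocabulary of size $K$, the overlap is at most about $B/K$ at every sequence length. The condition also covers separated training sets, with no exception at high noise.

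\smallskip
\noindent\textbf{Third, we show that parallel generation does not need time either.}
A time-agnostic network that undoes a fixed small amount of noise, and predicts when to stop, has KL error $\widetilde O(L/R)$ after at most $R$ calls (Theorem~\ref{thm:parallel}). Up to logarithms, this is the worst-case rate known for time-conditioned $\tau$-leaping \citep{dmitrieva}.

\smallskip
\noindent\textbf{Finally, we show that the existing way of removing time can fail completely.}
The models of \citet{hong} keep time in the formula that converts predictions into transitions. No weighting of their two losses makes this design correct for all data, and their hybrid model has the same defect (Theorem~\ref{thm:nogo}). The failure can be invisible in perplexity.

\smallskip
The positive results use a classical principle: a time-dependent policy can be replaced by a stationary one with the same occupation measure. Appendix~\ref{app:related} describes its earlier uses, and Appendix~\ref{app:proofs} contains all proofs.

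\section{Background}

\noindent\textbf{Notation.}
Sequences lie in $[K]^L$ with $K\ge2$, and $u$ is the uniform law on this set. The clean sequence $X$ has law $p$. For $t\in[0,1]$ we write $\alpha=1-t$. The corrupted sequence $Z_t$, with law $p_t$, is obtained by passing each token independently through
\[
q_t(a\mid k)=\alpha\,\ind\{a=k\}+t/K .
\]
We write $z^{-i}$ for $z$ without position $i$, and $z^{i\to k}$ for $z$ with that position set to $k$. Logarithms are natural, $H$ denotes entropy, and $\Delta_K$ is the probability simplex. Losses are population losses, and their minimizers range over all functions of the stated inputs.

\smallskip
\noindent\textbf{The plug-in sampler.}
Let the network output $v^i(z)\in\Delta_K$ at position $i$. As $t$ decreases, the plug-in sampler \citep{schiff} moves from $z$ to $z^{i\to k}$, for $k\ne z^i$, at rate
\begin{equation}\label{eq:plugin}
\frac{r^i_k(z,t)}{K\alpha},\qquad
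r^i_k(z,t)=\frac{\alpha v^i_k(z)+t/K}{\alpha v^i_{z^i}(z)+t/K}.
\end{equation}
It is trained by integrating one of two losses over $t$. Up to a term free of $v$, the integrand of the negative evidence lower bound (NELBO) is
\begin{equation}\label{eq:nelbo}
\frac1{K\alpha}\sum_{z,i}\sum_{k\ne z^i}\Big[p_t(z)\,r^i_k(z,t)-p_t(z^{i\to k})\log r^i_k(z,t)\Big].
\end{equation}
The \textsc{LOO+CE} loss \citep{gourevitch} is the cross-entropy of $X^i$ under the law proportional to $v^i_k(Z_t)\,q_t(Z_t^i\mid k)$, summed over $i$. At a given $t$, both are minimized by the leave-one-out posterior $\Pr(X^i=\cdot\mid Z_t^{-i}=z^{-i})$.

\smallskip
\noindent\textbf{The denoiser sampler.}
A network may instead predict the clean token directly, with output $D^i(z)\in\Delta_K$. The corresponding sampler \citep{campbell,gat} starts from $\hat Z_1\sim u$. As $t$ decreases, it moves from $z$ to $z^{i\to k}$, for $k\ne z^i$, at rate
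\begin{equation}\label{eq:denoiser}
D^i_k(z)/t .
\end{equation}
If $D^i(z)$ is replaced by the time-conditioned posterior $\Pr(X^i=\cdot\mid Z_t=z)$, then $\hat Z_t\sim p_t$ for all $t$. Below, $D$ and $v$ depend on $z$ alone.

\section{Generation Without Time at the Population Level}

\subsection{The Sampler Is Exact on Average over Time}

For $\lambda>0$, consider the loss
\begin{equation}\label{eq:loss}
\mathcal L_\lambda(D)=\int_0^1 t^{\lambda-1}\,\E\sum_{i=1}^L-\log D^i_{X^i}(Z_t)\,\mathrm dt .
\end{equation}
The value $\lambda=1$ gives plain cross-entropy, and $\lambda\to0$ gives the $1/t$ weighting of masked diffusion. Let $\mu_\lambda$ be the law with density $\lambda t^{\lambda-1}$ on $(0,1)$, and let $T\sim\mu_\lambda$ be independent of everything else. The minimizer of \eqref{eq:loss} and the excess loss of $D$ are
\[
D^i_{\star}(z)=\Pr(X^i=\cdot\mid Z_T=z),\qquad \Ex=\mathcal L_\lambda(D)-\mathcal L_\lambda(D_\star).
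\]
The excess is measured against the best \emph{time-agnostic} denoiser, so perfect training gives $\Ex=0$.

The law of $\hat Z_T$ can be sampled without a time variable. Start from $z\sim u$. In each round, call the network once and choose one of the following actions, with probability proportional to its weight:
\begin{equation}\label{eq:free}
\text{output $z$ (weight $\lambda$)},\qquad\text{or move to $z^{i\to k}$ for some $i$ and $k\neq z^i$ (weight $D^i_k(z)$).}
\end{equation}

\begin{thm}[Time-free generation of any distribution]\label{thm:main}
Let $K$, $L$, $p$ and $\lambda>0$ be arbitrary, and let $\hat p$ be the output law of \eqref{eq:free}.
\begin{enumerate}
\item[(i)] If $D=D_\star$, then $\hat p=\Law(\hat Z_T)=\Law(Z_T)$, and the expected number of network calls is $1+L(1-1/K)/(1+\lambda)$.
\item[(ii)] Every $D$ satisfies $\KL(\Law(Z_T)\,\|\,\hat p)\le\Ex$ and
\[
\TV(p,\hat p)\le\lambda\log(eL)+\sqrt{\Ex/2}.
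\]
For $\delta>0$, the number of calls exceeds $1+L/\delta$ with probability at most $\delta+\sqrt{\Ex/2}$.
\item[(iii)] Suppose that $T$ has some law $\mu$ on $(0,1)$, used both to define $D_\star$ and to read out the sampler. If $\Law(\hat Z_T)=\Law(Z_T)$ for all $K,L,p$, then $\mu=\mu_\lambda$ for some $\lambda$.
\end{enumerate}
\end{thm}

To see why (i) holds, put $\tau=\log(1/t)$. A sampler that knew $X$ would reset each token to its clean value at rate one in $\tau$, a rule that does not involve time. Replacing $X$ by its posterior preserves the discounted probability flow along every edge $z\to z^{i\to k}$. Conservation of this flow then forces the two time-averaged laws to agree. The sampler can have the wrong law at individual times, but these errors cancel in the average.

Neither earlier explanation is needed. For example, let $p$ be uniform on sequences whose tokens sum to $0$ modulo $K$. When $t\gg1/L$, the law $p_t$ is close to $u$, so the input does not reveal $t$. The time-conditioned denoiser keeps the observed token with probability about $\alpha+t/K$, so it depends strongly on $t$. Theorem~\ref{thm:main} applies all the same.

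\subsection{When a Fixed Final Time Suffices}

Random stopping resolves one ambiguity: a plausible sequence may be finished, or it may be a corruption of a different one. The next quantity measures how often this happens.

\begin{dfn}[Overlap]
Let $p^{(m)}$ be the law of $X$ after $m$ uniformly chosen distinct positions are each changed to a uniformly chosen different token. The overlap of $p$ is
\[
\omega(p)=\sum_z\min\Big\{p(z),\ \sum_{m=1}^Lp^{(m)}(z)\Big\}.
\]
\end{dfn}

\begin{thm}[Generation with a fixed final time]\label{thm:fixed}
Run \eqref{eq:denoiser} down to $t_\lambda=2^{-1/\lambda}$, the median of $\mu_\lambda$. For every $p$ and $D$,
\[
\TV\big(p,\Law(\hat Z_{t_\lambda})\big)\le 2\omega(p)+3\lambda\log(eL)+\sqrt{\Ex}.
\]
\end{thm}

Although $t_\lambda$ is tiny, the network has to be called again only when a token changes. The overlap is small in two natural settings.

\begin{prop}[Distributions with small overlap]\label{prop:overlap}
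\leavevmode
\begin{enumerate}
\item[(i)] If every prefix, including the empty one, has at most $B<K-1$ possible next tokens under $p$, then $\omega(p)\le B/(K-1-B)$.
\item[(ii)] If $p$ is supported on $N$ sequences at pairwise Hamming distance at least $d$, then $\omega(p)\le N(K-1)^{-d}$.
\end{enumerate}
\end{prop}

Part (i) includes the output law of any autoregressive model with top-$B$ sampling. For $B=50$ and $K=50{,}258$, it gives $\omega<10^{-3}$ at every length, while the support can contain $50^L$ sequences. Part (ii) is the finite-data setting of \citet{hong}. With their values $N=8.7\times10^6$ and $K=50{,}258$, a separation of three tokens gives $\omega<10^{-7}$. The time-conditioned predictor may still vary rapidly near $t=1$, but this has no effect on the bound.

\takeaway{Population-level takeaway.}{A time-agnostic denoiser can generate any distribution with about as many network calls as masked diffusion. Structure in the data is used only to replace the random stop by a fixed one.}

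\section{Parallel Generation Without Time}

The sampler \eqref{eq:free} changes one token per call. To update many tokens at once, we let the network undo a fixed amount of noise, so that the step size does not depend on the unknown time.

Fix $0<h\le1/2$, and let $P$ be the kernel that applies $q_h$ to every token. Set
\[
m=\lceil h^{-1}\log(2L/h)\rceil,\qquad n=2m,\qquad R=n\lceil23\log(1/h)\rceil .
\]
Let $Y_0=X$, and obtain $Y_j$ from $Y_{j-1}$ by applying $P$. The network outputs a stopping probability $s(z)$ and token distributions $g^i(z)\in\Delta_K$. It is trained on
\begin{equation}\label{eq:parloss}
\E\Big[-\log s(Y_0)-\sum_{j=1}^n\Big(\log\big(1-s(Y_j)\big)+\sum_{i=1}^L\log g^i_{Y^i_{j-1}}(Y_j)\Big)\Big].
\end{equation}
Each term can be sampled directly, since $Y_{j-1}$ is a uniform corruption of $X$. The index $j$ is never given to the network.

To generate, start from $z\sim u$. In each round, output $z$ with probability $s(z)$. Otherwise redraw all tokens independently, token $i$ from $g^i(z)$. If $R$ rounds pass without an output, return a fresh uniform sequence.

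\begin{thm}[Parallel time-free generation]\label{thm:parallel}
Let $\Ex_{\mathrm{par}}$ be the excess of \eqref{eq:parloss} over its minimum. For every $K,L,p$, the sampler makes at most $R=O\big(h^{-1}\log(L/h)\log(1/h)\big)$ network calls, and its output law satisfies
\[
\KL(p\,\|\,\hat p)\le\Ex_{\mathrm{par}}+4hL\log(eK/h).
\]
\end{thm}

The left side is the amount by which the true negative log-likelihood exceeds the data entropy. With perfect training, an excess of $\varepsilon$ per token takes $\widetilde O(1/\varepsilon)$ calls, where only logarithms of $K$, $L$ and $1/\varepsilon$ are hidden. An excess of $\varepsilon$ for the whole sequence takes $\widetilde O(L/\varepsilon)$ calls. In particular, removing time leaves no error floor.

The difficulty is that the hidden noise level creates additional dependence between tokens, which a parallel update ignores. We bound the total error from ignored dependence by the change in one monotone functional of the time-averaged law. This change is small because one more step of noise increases that law, pointwise, by a factor of at most $1+O(1/n)$.

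\takeaway{Parallel-sampling takeaway.}{A number of time-free network calls logarithmic in the sequence length suffices for any fixed accuracy per token, on every distribution.}

\section{Keeping Time in the Sampler Can Break Generation}

We now return to the design of \citet{hong}, in which a time-agnostic $v$ is inserted into the time-dependent formula \eqref{eq:plugin}. Theorem~\ref{thm:main} suggests that a good weighting of noise levels might make this design correct too. We show that none does. A \emph{weighting} is any nonzero measure $\mu$ on $(0,1)$ under which the constant uniform predictor has finite loss. It may depend on $L$.

\begin{thm}[No weighting makes the plug-in sampler consistent]\label{thm:nogo}
Let $K=2$ and $\varepsilon,t_0\in(0,1)$. There are constants $C$, $L_0$ and $t_1\in(0,t_0)$ with the following property. For every power of two $L\ge L_0$, either loss (NELBO or \textsc{LOO+CE}) and every weighting $\mu$, there is a distribution $p$ with $\KL(p\,\|\,u)\le C$ such that
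\[
\TV(p,\hat p)\ge1-\varepsilon .
\]
Here $\hat p$ is obtained by running \eqref{eq:plugin} with any time-agnostic minimizer of the $\mu$-weighted loss. The sampler may start from any law at time $t_0$, and may be read out at any fixed or independent random time in $[0,t_1]$.
\end{thm}

The law at $t_0$ is arbitrary, so the theorem covers the hybrid model of \citet{hong}, which uses time only for $t>0.8$. The constant uniform predictor has NELBO $L\log2\le H(X)+C$. Hence the NELBO-optimal time-agnostic model has perplexity within a factor $e^{C/L}$ of the best possible, although its output law is almost disjoint from the data.

In the proof, a fraction of the data satisfies a checksum that a single error typically destroys. If training puts little weight on nearly clean inputs, the model does not learn the checksum. Otherwise it enforces the checksum too strongly. A time-conditioned model would enforce it only during the last $O(1/L)$ units of time. The time-agnostic model enforces it long enough for the sampler to reach equilibrium, where the learned odds are roughly squared.

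A checksum also defeats the unweighted \textsc{LOO+CE} loss when the vocabulary is much larger than the sequence length.

\begin{prop}[Failure at large vocabulary]\label{prop:large}
Let $K,L\ge5$, and let $p$ be uniform on the sequences whose tokens sum to $0$ modulo $K$. Then $\omega(p)\le L/(K-1)$. Let $v$ be a time-agnostic minimizer of \textsc{LOO+CE} with uniform $t$. The sampler \eqref{eq:plugin}, started from $u$ at any $t<1$, ends in $\supp(p)$ with probability at most
\[
\frac5L+\frac{5L\log K}{K}.
\]
\end{prop}

For $L=100$ and $K=250{,}000$, fewer than $8\%$ of these samples are valid. On the same data, with $D=D_\star$ and small $\lambda$, Theorem~\ref{thm:fixed} gives total variation error below $10^{-3}$.

\takeaway{Design takeaway.}{Whether time can be removed depends on the loss and the sampler together. Matching the perplexity of a time-conditioned model does not show that the generated distribution is correct.}

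\section{Conclusion}

Uniform discrete diffusion can generate every distribution without time, both sequentially and in parallel, whereas the time-agnostic plug-in design is inconsistent under every weighting. Our guarantees are stated in terms of excess training loss. They do not say how hard the time-agnostic targets are to learn, and we report no experiments. It remains open whether time-free samplers can adapt to the dual total correlation of the data, as time-conditioned samplers can.

\appendix

\section{Related Work}\label{app:related}

\noindent\textbf{Time-agnostic discrete diffusion.}
The question studied here comes from \citet{hong}. Theorem~\ref{thm:main} is a counterpart, for uniform noise, of the first-hitting sampler of \citet{zheng}. Their argument uses the time independence of the optimal masked predictor, which is unavailable here. \citet{liu} also simulate uniform diffusion one jump at a time, with a planner that selects noisy positions. Their derivation uses time-conditioned posteriors.

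\smallskip
\noindent\textbf{Time-agnostic continuous diffusion.}
\citet{sun}, \citet{sahraee} and \citet{helbling} analyze regimes in which the noisy input nearly determines the noise level. \citet{kadkhodaie} obtain sampling guarantees in this way for data of low intrinsic dimension. Our proofs do not estimate time.

\smallskip
\noindent\textbf{Occupation measures and random horizons.}
In a discounted Markov decision process, every policy has the occupation measure of a stationary policy \citep{altman}. The resolvent calculation for Theorem~\ref{thm:main}(i) is an instance of this fact. The observation specific to UDMs is that the stationary policy is the ordinary cross-entropy denoiser. Theorem~\ref{thm:parallel} uses the reversal of a killed chain \citep{nagasawa}, which \citet{christensen} apply to continuous generative models. Conservation of flow also underlies Poisson flow models \citep{xu} and generative flow networks \citep{bengio,brunswic}, and the latter use a learned stopping action. To our knowledge, the overlap bound, the bound on parallel updates with hidden time, and the impossibility theorem are new.

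\smallskip
\noindent\textbf{Sampling with time conditioning.}
\citet{chenying} simulate uniform diffusion without discretization error, and \citet{dmitrieva} prove an $\widetilde O(L/\varepsilon)$ step bound for $\tau$-leaping. \citet{chenwang} and \citet{dmitrievb} replace $L$ by the dual total correlation, using a telescoping sum over noise levels. Our comparison of conditional entropies is in the same spirit, but is applied once, to the mixture of all levels.

\section{Omitted Proofs}\label{app:proofs}

We use the Girsanov formula for jump processes \citep[Appendix~1]{kipnis}. Consider two finite-state chains with the same initial law and generators $A$ and $A'$. The KL divergence between their paths on $[0,\tau]$ is
\begin{equation}\label{eq:girsanov}
\int_0^\tau\E\sum_{z'\ne V_r}\Phi\big(A(V_r,z'),A'(V_r,z')\big)\,\mathrm dr,\qquad\Phi(a,b)=a\log\frac ab-a+b\ge0,
\end{equation}
where $V$ is the first chain. Measures are written as row vectors.

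\subsection{Proof of Theorem~\ref{thm:main}}

In the variable $\tau=\log(1/t)$, the sampler \eqref{eq:denoiser} is a homogeneous chain. Its generator $A_D$ has off-diagonal entries $A_D(z,z^{i\to k})=D^i_k(z)$. The variable $\zeta=\log(1/T)$ is exponential with rate $\lambda$. Thus \eqref{eq:free} is the jump chain of this process stopped at $\zeta$, and $\hat p=\Law(\hat Z_T)$.

\smallskip
\noindent\textbf{Part (i).}
For a fixed $x$, let $A_x$ be the generator for the denoiser that always predicts $x$. It resets each token to $x^i$ at rate one, so $ue^{\tau A_x}$ is the law of $Z_{e^{-\tau}}$ given $X=x$. Define
\[
G(x,\cdot)=p(x)\int_0^\infty e^{-\lambda\tau}ue^{\tau A_x}\,\mathrm d\tau=p(x)\,u(\lambda I-A_x)^{-1},\qquad G(z)=\sum_xG(x,z).
\]
Then $\lambda G(x,z)$ is the joint law of $(X,Z_T)$. The generator is linear in the denoiser, so the definition of $D_\star$ gives
\[
\sum_xG(x,z)A_x(z,z')=G(z)A_{D_\star}(z,z')\qquad\text{for all }z,z'.
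\]
Summing the identity $G(x,\cdot)(\lambda I-A_x)=p(x)u$ over $x$ yields $G(\lambda I-A_{D_\star})=u$. Therefore
\begin{equation}\label{eq:occupation}
G=\int_0^\infty e^{-\lambda\tau}ue^{\tau A_{D_\star}}\,\mathrm d\tau .
\end{equation}
After multiplication by $\lambda$, this says that $\Law(Z_T)=\Law(\hat Z_T)$. By \eqref{eq:occupation}, the expected number of jumps before $\zeta$ that start in a set $S$ is
\begin{equation}\label{eq:jumps}
\sum_{z\in S}G(z)\sum_i\big(1-D^i_{\star,z^i}(z)\big)
=\int_0^1t^{\lambda-1}\,\E\big[d_H(X,Z_t)\,\ind\{Z_t\in S\}\big]\,\mathrm dt,
\end{equation}
where $d_H$ is Hamming distance. For $S=[K]^L$, this equals $L(1-1/K)/(1+\lambda)$. The number of calls is one more than the number of jumps.

\smallskip
\noindent\textbf{Part (ii).}
We have $\Ex=\sum_zG(z)\sum_i\KL(D_\star^i(z)\,\|\,D^i(z))$. Average \eqref{eq:girsanov} over $\tau=\zeta$ and use \eqref{eq:occupation}. The divergence between the stopped paths under $D_\star$ and $D$ is
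\begin{equation}\label{eq:pathkl}
\sum_zG(z)\sum_i\sum_{k\ne z^i}\Phi\big(D^i_{\star,k}(z),D^i_k(z)\big)\le\Ex,
\end{equation}
because adding the nonnegative terms with $k=z^i$ gives exactly $\Ex$. Data processing proves the KL bound.

Under $A_x$, the chain equals $x$ once every token has been reset. This takes expected time $\sum_{j\le L}1/j\le\log(eL)$. Since $\Pr(\zeta<r)\le\lambda r$,
\begin{equation}\label{eq:clean}
\Pr(Z_T\ne X)\le\lambda\log(eL).
\end{equation}
Pinsker's inequality now gives the total variation bound. The bound on the number of calls follows from Markov's inequality under $D_\star$ and Pinsker's inequality for the stopped paths.

\smallskip
\noindent\textbf{Part (iii).}
Take $K=2$ and $L=1$. Both $D_\star$ and $\bar p=\Law(Z_T)$ then depend on $\mu$ only through its mean $\bar t$. Choose $\lambda$ so that $\mu_\lambda$ has the same mean. In the variable $\tau$, the sampler jumps from $a$ to $b$ at rate $\bar t\,p(b)/(2\bar p(a))$. Its law at time $t$ is $\pi+t^\gamma(u-\pi)$, where $\gamma$ is the sum of the two rates and $\pi(a)\propto p(a)\bar p(a)$.

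If $p\ne u$, then $\pi\ne u$. The hypothesis and part (i) then give $\int t^\gamma\mathrm d\mu=\int t^\gamma\mathrm d\mu_\lambda$. As $p$ moves from $u$ to a point mass, $\gamma$ moves continuously from $\bar t$ to $1$. So the Laplace transforms of $\log(1/T)$ under the two laws agree on an interval, and $\mu=\mu_\lambda$. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

Let $F=\sum_mp^{(m)}$ and $S=\{z:p(z)\ge F(z)\}$, so that $\omega(p)=p(S^c)+F(S)$. Let $V$ be the chain with generator $A_{D_\star}$ and initial law $u$. Let $\xi$ be its first time in $S$, and let $\xi'$ be its next jump time. Either may be infinite. By Theorem~\ref{thm:main}(i) and \eqref{eq:clean},
\[
\Pr(\zeta<\xi)\le\Pr(V_\zeta\notin S)\le p(S^c)+\lambda\log(eL).
\]
Given $d_H(X,Z_t)=m$, the law of $Z_t$ is $p^{(m)}$. In \eqref{eq:jumps}, use $t^{\lambda}\le1$ and substitute $r=t(1-1/K)$. This gives
\[
\Pr(\zeta\ge\xi')\le\sum_{m=1}^Lp^{(m)}(S)\int_0^1m\binom Lm r^{m-1}(1-r)^{L-m}\,\mathrm dr=F(S).
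\]

Let $\tau_0=(\log2)/\lambda$, the median of $\zeta$. For every $r\in[0,\infty]$,
\[
\Pr(\min\{\zeta,\tau_0\}<r)\le2\Pr(\zeta<r),\qquad\Pr(\max\{\zeta,\tau_0\}\ge r)\le2\Pr(\zeta\ge r).
\]
The chain is independent of $\zeta$ and constant on $[\xi,\xi')$. Hence
\[
\Pr(V_{\tau_0}\ne V_\zeta)\le2\Pr(\zeta<\xi)+2\Pr(\zeta\ge\xi')\le2\omega(p)+2\lambda\log(eL).
\]
Together with \eqref{eq:clean}, this proves the theorem for $D_\star$. For general $D$, note that $1\le2e^{-\lambda\tau}$ on $[0,\tau_0]$. By \eqref{eq:girsanov}, \eqref{eq:occupation} and \eqref{eq:pathkl}, the path divergence on this interval is at most $2\Ex$. Pinsker's inequality adds $\sqrt\Ex$. \qed

\subsection{Proof of Proposition~\ref{prop:overlap}}

Both parts use $\omega(p)\le\sum_mp^{(m)}(\supp p)$.

For (i), condition on $X$ and on the $m$ changed positions, and reveal the new tokens from left to right. Each is uniform on $K-1$ values, of which at most $B$ continue the current prefix. Thus $p^{(m)}(\supp p)\le(B/(K-1))^m$, and summing over $m$ gives the claim.

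For (ii), a sequence at distance $m\ge d$ from $X$ can be produced only by exactly $m$ changes, and then with probability at most $(K-1)^{-m}$. There are fewer than $N$ other sequences in the support. \qed

\subsection{Proof of Theorem~\ref{thm:parallel}}

Let $\nu_j=\Law(Y_j)$, and put
\[
G=\sum_{j=0}^n\nu_j,\qquad G^-=G-\nu_n,\qquad G^+=G-\nu_0=G^-P .
\]
After $j$ steps, a token has escaped resampling with probability $\alpha_j=(1-h)^j$. For $j\ge m$, we have $\alpha_j\le h/(2L)$, so $(1-\alpha_j)^L\ge3/4$. Also $q_{1-\alpha_n}\le q_{1-\alpha_j}/(1-\alpha_j)$ entrywise for $m\le j\le n$. Therefore
\begin{equation}\label{eq:dominate}
P^j(z,\cdot)\ge\tfrac34u\quad\text{for all }z,\qquad\nu_n\le\tfrac43\nu_j\qquad(m\le j\le n).
\end{equation}

\noindent\textbf{An exact time-free chain.}
Start a chain $W$ from $p$. At state $w$, kill it with probability $\kappa(w)=\nu_n(w)/G(w)$, and otherwise apply $P$. Let $J$ be its last index. Its expected visit counts $\Gamma$ solve $\Gamma=p+(\Gamma(1-\kappa))P$. The solution is unique because $\kappa>0$ everywhere, and $G$ is a solution. So $\Gamma=G$. A path $w_0,\dots,w_J$ has probability
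\[
p(w_0)\bigg[\prod_{j<J}\frac{G^-(w_j)P(w_j,w_{j+1})}{G(w_j)}\bigg]\frac{\nu_n(w_J)}{G(w_J)}
=\nu_n(w_J)\bigg[\prod_{j<J}\frac{G^-(w_j)P(w_j,w_{j+1})}{G(w_{j+1})}\bigg]\frac{p(w_0)}{G(w_0)} .
\]
Read backward, $W$ is therefore a homogeneous chain started from $\nu_n$. At $z$ it stops with probability $s_\star(z)=p(z)/G(z)$. Otherwise it moves according to
\[
Q(z,y)=G^-(y)P(y,z)/G^+(z).
\]
Its output $W_0$ has law $p$. The loss \eqref{eq:parloss} is minimized by $s_\star$ and the token marginals $Q^i(z,\cdot)$, and
\[
\Ex_{\mathrm{par}}=\sum_zG(z)\,\KL\big(\mathrm{Ber}(s_\star(z))\,\|\,\mathrm{Ber}(s(z))\big)+\sum_zG^+(z)\sum_i\KL\big(Q^i(z,\cdot)\,\|\,g^i(z)\big).
\]

Compare this chain with the sampler by applying the KL chain rule to the initial state, the first $R$ rounds and the output. The expected number of rounds at $z$ is at most $G(z)$, and $G(1-s_\star)=G^+$. Every law is within KL divergence $L\log K$ of $u$. It follows that
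\begin{equation}\label{eq:decomp}
\KL(p\,\|\,\hat p)\le\KL(\nu_n\,\|\,u)+\Ex_{\mathrm{par}}+\mathcal F+\Pr(J\ge R)\,L\log K,
\end{equation}
where $\mathcal F=\sum_zG^+(z)\,\KL\big(Q(z,\cdot)\,\|\,\bigotimes_iQ^i(z,\cdot)\big)$. By convexity,
\[
\KL(\nu_n\,\|\,u)\le\alpha_nL\log K\le(h/8)L\log K .
\]

\noindent\textbf{The error from parallel updates.}
Let $Y\sim G^-/n$, and let $Y\to Y'\to Y''$ be two steps of $P$. Then
\[
\mathcal F=n\Big[\sum_iH(Y^i\mid Y')-H(Y\mid Y')\Big].
\]
For a nonnegative measure $\eta$ on $[K]^L$, define
\[
\Psi(\eta)=\sum_i\inf_{f}\sum_{y,b}\eta(y)\,q_h(b\mid y^i)\log\frac1{f(y^i\mid y^{-i},b)},
\]
where $f$ ranges over conditional laws. The functional $\Psi$ is positively homogeneous. It is also nondecreasing in $\eta$, since all coefficients are nonnegative. Let $H_h$ be the entropy of a row of $q_h$, so that $H_h\le h\log(eK/h)$. The choice $f(a\mid y^{-i},b)=q_h(a\mid b)$ shows that $\Psi(G^-)\le nLH_h$.

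Conditioning reduces entropy, and the noise is independent across positions. Hence
\[
H(Y\mid Y')\ge\sum_iH(Y^i\mid Y^{-i},Y')=\sum_iH(Y^i\mid Y^{-i},Y'^i)=\Psi(G^-)/n .
\]
Next, condition on $Y'^{-i}$, and let $\pi_0,\pi_1,\pi_2$ be the conditional laws of $Y^i,Y'^i,Y''^i$. The function $\beta\mapsto H(\beta\pi_0+(1-\beta)/K)$ is concave and nonincreasing on $[0,1]$. Since $1-h\le(1+(1-h)^2)/2$, we get $2H(\pi_1)\ge H(\pi_0)+H(\pi_2)$. Under this conditioning,
\[
H(Y^i\mid Y'^i)=H_h+H(\pi_0)-H(\pi_1)\le H_h+H(\pi_1)-H(\pi_2)=H(Y'^i\mid Y''^i).
\]
Averaging over $Y'^{-i}$ and summing over $i$ gives $\sum_iH(Y^i\mid Y')\le\Psi(G^+)/n$.

By \eqref{eq:dominate}, $G^+\le G^-+\nu_n\le(1+\frac4{3m})G^-$. Consequently
\[
\mathcal F\le\Psi(G^+)-\Psi(G^-)\le\frac4{3m}\Psi(G^-)\le\frac83\,hL\log(eK/h).
\]

\noindent\textbf{The number of rounds.}
Let $U_1,\dots,U_m$ be a stationary run of $P$, so each $U_j$ has law $u$. By \eqref{eq:dominate},
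\[
\E[1/\kappa(U_j)]\le\tfrac43(n+1)\le4m .
\]
With probability at least $1/2$, we therefore have $\sum_j1/\kappa(U_j)\le8m^2$. On that event, Cauchy--Schwarz gives $\sum_j\kappa(U_j)\ge1/8$.

From any state, the law after $m$ steps of $P$ dominates $\frac34u$. So, whatever its past, $W$ is killed in the next block of $n=2m$ states with probability at least $\frac38(1-e^{-1/8})>1/23$. Hence $\Pr(J\ge R)\le h$. Substituting the three estimates into \eqref{eq:decomp} proves the theorem, because $\frac18+\frac83+1<4$. \qed

\subsection{Proof of Theorem~\ref{thm:nogo}}

\noindent\textbf{The data.}
Identify tokens with bits. Let $M$ be a power of two with $2\le M\le L$, and let $\theta\in(0,1)$. Label the positions by vectors $b_1,\dots,b_L\in\mathbb F_2^{\log_2M}$, using each vector $L/M$ times. Call $z$ \emph{valid} if $\sigma(z)=\sum_iz^ib_i$ is zero. Set
\[
p(z)=u(z)\big(1-\theta+\theta M\ind\{z\text{ valid}\}\big).
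\]
Then $\KL(p\,\|\,u)\le\log M$, and $X$ is valid with probability $\theta+(1-\theta)/M$. The function $M\ind\{z\text{ valid}\}-1$ is a sum of $M-1$ parities, each involving exactly $n=L/2$ positions. Noise multiplies each of them by $\alpha^n$. Thus $p_t$ has the same form as $p$, with $\theta$ replaced by $\theta\alpha^n$.

\smallskip
\noindent\textbf{The optimality condition.}
Both losses separate over pairs $(z,i)$. Write $(1+y)/2$ for the probability that $v^i(z)$ assigns to the flipped bit, and let $y_t$ be this parameter for the leave-one-out posterior. Let $f_t$ be the average of $p_t/u$ over $z$ and its flip at $i$. The two values being averaged are $f_t(1-\alpha y_t)$ and $f_t(1+\alpha y_t)$.

The ratio in \eqref{eq:plugin} is $(1+\alpha y)/(1-\alpha y)$. In \textsc{LOO+CE}, the corrected probability of the flipped bit is $(1-\alpha)(1+y)/(2(1-\alpha y))$. Differentiation shows that, up to a positive constant, the derivative of either loss in $y$ is
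\[
\int\frac{f_t\,(y-y_t)}{(1-\alpha y)\,\chi}\,\nu(\mathrm dt).
\]
For the NELBO, $\chi=1-\alpha^2y^2$ and $\nu\propto\alpha\mu$. For \textsc{LOO+CE}, $\chi=1-y^2$ and $\nu\propto(1-\alpha^2)\mu$. The uniform predictor has loss per token $\operatorname{artanh}\alpha\ge\alpha$ in the first case, and at least $t\log2$ in the second. So $\nu$ is finite, and we normalize it to a probability measure. Put
\[
c=\int\alpha^{n-1}\,\nu(\mathrm dt).
\]
This number does not depend on $M$ or $\theta$.

Call $(z,i)$ \emph{entering} if the flip takes an invalid sequence to a valid one, and \emph{leaving} in the opposite case. An invalid sequence has $L/M$ entering positions. A valid sequence has $L-L/M\ge L/2$ leaving positions. Put $w=y$ for entering pairs and $w=-y$ for leaving pairs, and define $w_t$ from $y_t$ in the same way. In both cases
\[
f_t=1-\theta\alpha^n+\tfrac12\theta M\alpha^n\in[1,M],\qquad f_tw_t=\tfrac12\theta M\alpha^{n-1}.
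\]
The derivative in $w$ is
\begin{equation}\label{eq:derivative}
\int k_t(w)\,f_t\,(w-w_t)\,\nu(\mathrm dt),\qquad k_t(w)=\frac1{(1\mp\alpha w)\chi}\ge\frac12,
\end{equation}
with the upper sign for entering pairs. Since $1-\alpha^n\ge n\alpha^{n-1}(1-\alpha)$ and $n\ge M/2$, we have $f_t(1-w_t)\ge1-\theta$. Thus $0\le w_t\le1-(1-\theta)/M$. By \eqref{eq:derivative}, every minimizer $w$ lies in the same interval. At all other pairs, $y_t=0$ and the minimizer is $y=0$. In particular, the sampler has bounded rates on $[0,t_0]$.

\smallskip
\noindent\textbf{Choice of constants.}
Let $\theta_1=1-\varepsilon/3$, and let $M_1\ge54/\varepsilon$ be a power of two. Put
\[
\Lambda=\Big(\frac{M_1}{1-\theta_1}\Big)^2,\qquad c_0=\frac1{5M_1(1+\Lambda)},\qquad\theta_2=\frac\varepsilon4,\qquad\delta=\frac4{\theta_2M_2c_0}.
\]
Here $M_2$ is a power of two so large that $1/M_2\le\varepsilon/4$, $\delta\le t_0$ and $4M_2\delta^2\le\varepsilon/4$. Set $t_1=\delta/2$ and $C=\log\max\{M_1,M_2\}$. These constants depend only on $\varepsilon$ and $t_0$. Below, rates are measured in the clock $\mathrm dt/\alpha$, in which a flip has rate $\frac12(1+\alpha y)/(1-\alpha y)$. Durations in this clock are at least as long as in $t$.

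\smallskip
\noindent\textbf{Case $c\le c_0$.}
Take $(M,\theta)=(M_1,\theta_1)$. We have $k_t\le\Lambda$ on $[0,w_t]$. Integrate \eqref{eq:derivative} from $0$ to $w\in[0,1)$, splitting the inner integral at $w_t$. The loss at $w$ exceeds the loss at $0$ by at least
\[
\int f_t\Big[\frac{(w-w_t)^2}4-\frac{\Lambda w_t^2}2\Big]\nu(\mathrm dt)
\ge\frac{w^2}4-\frac{1+\Lambda}2\int f_tw_t\,\nu(\mathrm dt)
\ge\frac{w^2}4-\frac1{20}.
\]
Hence every minimizer has $w\le1/2$. The sampler enters the valid set at rate at most $3L/(2M)$, and leaves it at rate at least $L/12$. By the forward equation, at every $t\le t_1$ its state is valid with probability at most $18/M+e^{-Lt_0/24}$. This is at most $2\varepsilon/3$ for large $L$. The data are valid with probability at least $1-\varepsilon/3$.

\smallskip
\noindent\textbf{Case $c>c_0$.}
Take $(M,\theta)=(M_2,\theta_2)$. For $w\in[0,1)$,
\[
f_t(w-w_t)=(1-\theta\alpha^n)w-\tfrac12\theta M\alpha^{n-1}(1-\alpha w)\le1-\tfrac12\theta M\alpha^{n-1}(1-w).
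\]
As a function of $\alpha$, the weight $k_t(w)$ is a nondecreasing function times a factor in $[1/2,1]$. Two nondecreasing functions of $\alpha$ have nonnegative covariance, so
\[
\int k_t(w)\,\alpha^{n-1}\,\nu(\mathrm dt)\ge\frac c2\int k_t(w)\,\nu(\mathrm dt).
\]
Therefore \eqref{eq:derivative} is negative when $1-w>\delta$, and every minimizer has $w\ge1-\delta$.

For $t\le\delta$, we then have $1-\alpha w\le2\delta$. The sampler enters the valid set at rate at least $L/(4M\delta)$, and leaves it at rate at most $L\delta$. At every $t\le t_1$, its state is invalid with probability at most $4M\delta^2+e^{-L/(8M)}$. This is at most $\varepsilon/2$ for large $L$. The data are valid with probability at most $\varepsilon/2$.

In each case, the valid set witnesses $\TV\ge1-\varepsilon$ at all $t\le t_1$, and hence also at an independent random time in $[0,t_1]$. \qed

\subsection{Proof of Proposition~\ref{prop:large}}

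Call a sequence valid if it lies in $\supp(p)$. Given all but one of the $m$ new tokens, at most one value of the last one gives a valid sequence. Hence $p^{(m)}(\supp p)\le1/(K-1)$, and $\omega(p)\le L/(K-1)$.

Fix an invalid $z$ and a position $i$. Put $a=z^i$ and $v=v^i(z)$, and let $b\ne a$ be the token that makes $z^{i\to b}$ valid. We have $p_t(z)/u(z)=1-\alpha^L$. The context $Z_t^{-i}$ is uniform, and the leave-one-out posterior is
\[
x_k(t)=\alpha^{L-1}\ind\{k=b\}+(1-\alpha^{L-1})/K .
\]
The loss diverges on the boundary of $\Delta_K$, so $v$ is interior. Setting its derivatives in the logits to zero gives, for $k\ne a$,
\begin{equation}\label{eq:stationary}
v_kI=\int_0^1t\,x_k(t)\,\mathrm dt,\qquad I=\int_0^1\frac{t(1-\alpha^L)}{t+\alpha Kv_a}\,\mathrm dt .
\end{equation}
Summing over $k\ne a$ shows that $2/5\le(1-v_a)I\le1/2$. If $Kv_a\le1/2$, then
\[
(1-v_a)I\ge\frac9{10}\Big(2-2\log2-\frac2{(L+1)(L+2)}\Big)>\frac12,
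\]
which is a contradiction. So $Kv_a>1/2$. Since $I\ge2/5$, equation \eqref{eq:stationary} also gives $v_b\le\frac5{2L^2}+\frac5{4K}$. The rate of the move to $z^{i\to b}$ is therefore
\[
\frac{v_b+t/(K\alpha)}{t+\alpha Kv_a}\le\frac5{L^2}+\frac5{2K}+\frac2{K\alpha}.
\]
Summing over positions and integrating, the probability of entering the valid set while $\alpha\ge1/K$ is at most $5/L+L(5/2+2\log K)/K$.

While $\alpha\le1/K$, all ratios in \eqref{eq:plugin} lie in $[1/3,3]$. The valid set is then entered at rate at most $3L/(K\alpha)$, and left at rate at least $L(K-1)/(3K\alpha)$. Its probability starts at $1/K$, so it stays below $9/(K-1)$ during this phase. For $K,L\ge5$, the two bounds sum to at most $5/L+5L(\log K)/K$. \qed

\end{document}
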